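# Player-Optimal Bandit Learning in Matching Markets with Indifference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matching markets in which $N$ players learn their preferences over $K$ arms from bandit feedback and may be indifferent between arms. Kong et al. (2025) bound the stable regret by $O(NK\log T/\Delta^2)$, where $T$ is the horizon and $\Delta$ is the unknown minimum non-zero preference gap. Their benchmark is each player's *worst* stable reward. We strengthen both the benchmark and the rate. Our polynomial-time algorithm competes with the *player-optimal* stable matching under a uniformly random tie-breaking. Its regret is $O(N\log T/\Delta^2+K\log T/\Delta)$, plus a term that is independent of $T$ and polynomial in $N$, $K$ and $1/\Delta$. The coefficient of $\log T$ is optimal up to a constant. A variant competes with the player-optimal matching under the least favorable tie-breaking, and its bound never exceeds the order $NK\log T/\Delta^2$. We also prove that such rates are impossible against a fixed tie-breaking, and impossible for algorithms that are stable in all but logarithmically many rounds.

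## 1 Introduction

In a two-sided market with strict preferences, the Gale–Shapley (GS) algorithm finds a stable matching that every player weakly prefers to all other stable matchings (Gale & Shapley, 1962). When players must learn their preferences through repeated matches, this player-optimal matching is the standard benchmark, and logarithmic regret against it is achievable (Zhang et al., 2022; Kong & Li, 2023).

These algorithms explore until the relevant arms are separated, which never happens when two arms are tied. Kong et al. (2025) overcome this by letting the arms propose. Their AE-AGS algorithm has regret $O(NK\log T/\Delta^2)$, but only against each player's worst stable reward. As Lin et al. (2025) point out, this gives up player-optimality even in markets without ties.

Player-optimality is harder because a tie can be refuted but never confirmed. An algorithm must keep testing apparent ties, and the tests must cost nothing when the ties are real. With players proposing, the outcome can depend on a pair that belongs to no stable matching. Sampling that pair takes a valuable arm from someone else.

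We resolve this with *sponsored exploration*. Roughly, a mistaken tie that cannot be tested for free matters only if it leads to a cycle of exchanges in which some player gains and none loses. We play that cycle regularly, and the player who gains absorbs the cost of the test. Table 1 summarizes the resulting bounds.

**Table 1.** Regret per player, up to constants, with $L=\log(2K/\Delta)$. The benchmarks $u^{\rm pess}\le u^{\min}\le u^{\rm lot}$ are defined in Section 3. The last two equal the player-optimal reward in strict markets. The quantities $\epsilon$ and $T_0$ are algorithm parameters. Some works on strict markets measure $\Delta$ only among top-ranked arms.

| Reference | Regret bound | Benchmark | Ties |
|---|---|---|---|
| Zhang et al. (2022); Kong & Li (2023) | $K\log T/\Delta^2$ | player-optimal | no |
| Kong et al. (2024) | $N^2\log T/\Delta^2+K\log T/\Delta$ | player-optimal | no |
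| Liu et al. (2020), known $\Delta$ | $K\log T/\Delta^2$ | $u^{\min}$ | yes |
| Basu et al. (2021) | $K\log^{1+\epsilon}T+2^{\Delta^{-2/\epsilon}}$ | $u^{\min}$ | yes |
| Lin et al. (2025) | $T_0+T\sqrt{K\log T/T_0}$ | fraction of best stable reward | yes |
| Kong et al. (2025) | $NK\log T/\Delta^2$ | $u^{\rm pess}$ | yes |
| **Theorem 4.1(a)** | $N\log T/\Delta^2+K\log T/\Delta+NKL/\Delta^2$ | $u^{\min}$ | yes |
| **Theorem 4.1(b)** | $N\log T/\Delta^2+K\log T/\Delta+N^2K^2L/\Delta^3$ | $u^{\rm lot}$ | yes |

## 2 Related Work

Irving (1994) studies stability under indifference. Erdil & Ergin (2008) and Abdulkadiroğlu et al. (2009) study tie-breaking by lottery. Our exchange graph is related to the improvement cycles of Erdil & Ergin. The pairs that are hard to sample behave like the *interrupters* of Kesten (2010): a proposal is eventually rejected, yet changes other players' outcomes.

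Das & Kamenica (2005) introduced bandit learning in matching markets, and Liu et al. (2020) formalized stable regret. Sankararaman et al. (2021) give a lower bound of order $\max\{N\log T/\Delta^2,K\log T/\Delta\}$. For strict preferences, Wang & Li (2024) attain it under serial dictatorship, and Kong et al. (2024) remove $K$ from the leading term in general markets. Like these works, we exploit the fact that a player with many undecided arms can explore without conflict. Basu (2025) and Chen et al. (2026) treat two-sided uncertainty with strict true preferences.

For markets with ties, Kong et al. (2025) observe that the explore-then-commit methods of Liu et al. (2020) and Basu et al. (2021) eventually run GS under some tie-breaking. These methods need either knowledge of $\Delta$ or a term exponential in $1/\Delta$. We borrow the least-sampled-first rule and the indexing procedure of Kong et al. (2025). Lin et al. (2025) guarantee an $\Omega(1/\log N)$ fraction of each player's best stable reward, with regret polynomial in $T$ under ties. That benchmark is incomparable with ours. They also prove a trade-off by perturbing one tied entry, a device we use in Section 6.

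## 3 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and a known horizon $T\ge2$. Player $p_i$ has an unknown value $\mu_{i,j}\in(0,1]$ for $a_j$. Each arm knows its own ranking of the players. Both sides may have ties.

In each round, every player selects an arm or abstains, and every selected arm accepts one of its most preferred applicants. If $p_i$ is accepted by $a_j$, its reward $X_i(t)$ is a fresh draw from a 1-subgaussian distribution with mean $\mu_{i,j}$. Otherwise its reward is zero.

A matching $m$ assigns the arm with index $m_i$ to $p_i$. It is *stable* if no player and arm strictly prefer each other to their partners, where being unmatched is worst. Let $u_i^{\rm pess}$ be the least value that $p_i$ receives in a stable matching.

Fix any strict refinement of the arms' rankings. Our upper bounds hold for every such refinement, and hence also for a random one. A *tie-breaking* $\sigma=(\sigma_i)_{i\le N}$ gives each player an ordering of the arms. For a value matrix $v$, let $P(v,\sigma)$ be the strict profile in which $p_i$ ranks arms by $v_{i,\cdot}$ and resolves ties by $\sigma_i$. Write $\mathrm{GS}(v,\sigma)$ for its player-optimal stable matching. Define

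$$
u_i^{\min}=\min_\sigma\mu_{i,\mathrm{GS}(\mu,\sigma)_i},\qquad
u_i^{\rm lot}=\mathbb E_\sigma\big[\mu_{i,\mathrm{GS}(\mu,\sigma)_i}\big],
$$

where the expectation is over independent uniform orderings. Every $\mathrm{GS}(\mu,\sigma)$ is stable, so $u_i^{\rm pess}\le u_i^{\min}\le u_i^{\rm lot}$.

**Example 3.1.** *Let $N=K=2$.*

1. *The players have values $(1,\frac12)$ and $(\frac12,1)$, and each arm prefers the player that values it less. Then $u_i^{\rm pess}=\frac12$ and $u_i^{\min}=1$. AE-AGS gives both players $\frac12$ in every round.*
2. *The players have values $(\frac12,\frac12)$ and $(1,\frac12)$, and both arms prefer $p_1$. Then $u_2^{\min}=\frac12$ and $u_2^{\rm lot}=\frac34$.*

For each benchmark $\bullet\in\{\mathrm{pess},\min,\mathrm{lot}\}$, the regret is

$$
Reg_i^\bullet(T)=Tu_i^\bullet-\mathbb E\sum_{t=1}^T X_i(t).
$$

Thus $Reg_i^{\rm pess}\le Reg_i^{\min}\le Reg_i^{\rm lot}$. Kong et al. (2025) bound the first of these.

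## 4 Algorithm in the Centralized Setting

Sponsored Exploration with GS (SE-GS) runs in phases. Each phase begins with a short survey, which produces a conjectured value matrix $v$, possibly with ties. The platform then acts on $v$ and tests it until an alarm is raised.

Let $T_{i,j}$ and $\hat\mu_{i,j}$ be the sample count and empirical mean of pair $(i,j)$ over all *non-survey* rounds of all phases. Phase $\ell$ uses the parameters

$$
\varepsilon=2^{-\ell},\quad s_\ell=\lceil 8\varepsilon^{-2}\log(2NK^28^\ell)\rceil,\quad n_\ell=\lceil\varepsilon^{-2}\log T\rceil,\quad w_\ell=NKn_\ell,
$$

$$
Q(g)=\Big\lceil\frac{1600\log T}{g^2}\Big\rceil,\quad \rho(n)=2\sqrt{\frac{\log T}{n}},\quad r_\ell(n)=\sqrt{\frac{2\log(4NK8^\ell n^2)}{n}},
$$

with $\rho(0)=r_\ell(0)=\infty$.

**Algorithm 1: SE-GS, phase $\ell=1,2,\dots$**

1. *Survey.* Sample every pair $s_\ell$ times in $Ks_\ell$ round-robin rounds. Round each survey mean to the nearest point of $\{0,\varepsilon,\dots,1\}$.
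2. If two rounded means of one player differ by an amount in $(2\varepsilon,40\varepsilon]$, start the next phase.
3. Otherwise, the relation "differ by at most $2\varepsilon$" partitions each player's arms into *classes*. Let $v_{i,j}$ be the midpoint of the range of rounded means in the class of $a_j$.
4. Repeat Algorithm 2. Before each repetition, start the next phase if either alarm holds:
   - *Value alarm:* $|\hat\mu_{i,j}-v_{i,j}|>2\varepsilon+\rho(T_{i,j})$ for some $i,j$.
   - *Tie alarm:* $v_{i,j}=v_{i,j'}$ and $|\hat\mu_{i,j}-\hat\mu_{i,j'}|>r_\ell(T_{i,j})+r_\ell(T_{i,j'})$ for some $i,j,j'$.

Distinct values in a row of $v$ differ by more than $40\varepsilon$. In particular, $Q(g)\le n_\ell$ for each such difference $g$.

**The exchange graph.** Let $m$ be a matching of all players. A pair $(i,j)$ is an *arc* from $p_i$ to $p_k$ if $j=m_k$, $k\ne i$ and $v_{i,j}\ge v_{i,m_i}$. Its *gain* is $v_{i,j}-v_{i,m_i}$. Moving $p_i$ along the arc means giving it $a_j$.

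An arc is *internal* if both ends lie in one strongly connected component. For a component $C$, let $g_C$ be the largest gain of an internal arc, or zero if there is none. If $g_C>0$, fix an arc attaining it and call its tail the *sponsor* of $C$.

The *bonus matching* is obtained from $m$ by moving players along one simple cycle through the fixed arc in every component with $g_C>0$.

An arc $(i,j)$ from $p_i$ to $p_k$ has a *weight* and, if the weight is positive, a *probe matching*:

- An internal arc has weight 1. Its probe moves players along a simple cycle through it.
- Any other arc has weight $\max g_C$, taken over components reachable from $p_k$, including that of $p_k$. Its probe gives $a_j$ to $p_i$, moves players along a simple path from $p_k$ to the sponsor of a maximizing component, and gives that sponsor the arm $m_i$. We say the sponsor is *displaced*. The path avoids $p_i$ because the arc is not internal.

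Finally, a pair $(i,j)$ is *due* if $g=|v_{i,j}-v_{i,m_i}|$ is positive and $T_{i,j}$ is below its *quota* $Q(g)$.

**Algorithm 2: one block of four rounds, followed by any forced rounds**

Steps 1–5 and the set of due pairs use the counts at the start of the block.

1. Choose $\sigma$ by one of two rules, fixed throughout the run. The *count rule* orders each player's arms by increasing $T_{i,j}$. The *lottery rule* draws $\sigma$ uniformly. Compute the *base matching* $m=\mathrm{GS}(v,\sigma)$.
2. Play $m$.
3. Play the bonus matching.
4. Draw $U$ uniformly from $(0,2]$. Play the probe of a least-sampled arc among those of weight at least $U$. If there is none, play $m$.
5. *Audit.* If some due pair $(i,j)$ has $a_j$ free in $m$, choose one and play $m$ with $p_i$ moved to $a_j$. Otherwise play $m$.
6. *Forced rounds.* Suppose that at least $w_\ell$ blocks of this phase are complete, and that there were due pairs but none with a free arm. Choose one player $p_i$ with a due pair. For each of its due pairs $(i,j)$, repeat the following while $T_{i,j}$ is below the quota. Draw uniformly one of the phase's first $w_\ell$ base matchings, move $p_i$ to $a_j$, give $p_i$'s former arm to the holder of $a_j$ if there is one, and play the result.

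Steps 3 and 4 test conjectured ties. Steps 5 and 6 verify conjectured strict preferences. Every round needs computation polynomial in the market size.

### 4.1 Theoretical Results

**Definition 4.1.** Let $\Delta$ be the smallest non-zero value of $|\mu_{i,j}-\mu_{i,j'}|$, and set $\Delta=1$ if there is none. Write $L=\log(2K/\Delta)$.

**Theorem 4.1.** *Without knowing $\Delta$, SE-GS satisfies the following for every market, player $p_i$ and horizon $T\ge2$.*

*(a) With the count rule,*

$$
Reg_i^{\min}(T)=O\Big(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac{NKL}{\Delta^2}\Big).
$$

*(b) With the lottery rule,*

$$
Reg_i^{\rm lot}(T)=O\Big(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac{N^2K^2L}{\Delta^3}\Big).
$$

*The constants are absolute. If all preference gaps are zero, the regret is zero.*

The proof is in Appendix A.

Part (a) implies $Reg_i^{\min}(T)=O(NK\log T/\Delta^2)$ at every horizon: either $T\ge2K/\Delta$ and $L\le\log T$, or the regret is at most $T<2K/\Delta$. It therefore recovers the bound of Kong et al. (2025) for a stronger benchmark. Both parts reduce their coefficient of $\log T$ by a factor of order $\min\{K,N/\Delta\}$.

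## 5 Decentralized Setting

As in Kong et al. (2025), players now observe the matched pairs and their own rewards. We make one further assumption, that they share a random seed.

Players first run the $NK$-round indexing procedure of that paper. For each arm in turn, all players apply, and each withdraws once accepted. The acceptance orders give a common strict refinement of the arms' rankings. The order at $a_1$ gives the players distinct indices.

Each player then simulates SE-GS. After a survey, the player with index $i$ broadcasts its rounded means in binary, selecting $a_i$ for a one and abstaining for a zero. A player reports an alarm by abstaining in the first round of the next block. All players then discard that round and start the next phase.

### 5.1 Theoretical Results and Discussion

**Theorem 5.1.** *Decentralized SE-GS satisfies bounds (a) and (b) of Theorem 4.1, with benchmarks defined by the refinement found during indexing.*

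The proof is in Appendix B.

In both settings, the survey length and the tie alarm do not depend on $T$. A spurious tie alarm only starts another phase, so moderate confidence suffices. Confidence of order $1/T$ is needed only for strict comparisons. This is why the larger powers of $N$ and $K$ do not multiply $\log T$.

## 6 Lower Bounds

The next theorem shows that the coefficient of $\log T$ is tight and that the lottery cannot be replaced by a fixed tie-breaking. SE-GS may also play unstable matchings in a constant fraction of rounds, whereas AE-AGS has only $O(NK\log T/\Delta^2)$ unstable rounds. Part (c) shows that this property of AE-AGS is incompatible with our guarantees.

**Theorem 6.1.** *Consider centralized algorithms and unit-variance Gaussian rewards. Fix $c>0$, and let $f=f(T)\ge1$.*

*(a) Let $2\le N\le K$ and $0<\Delta\le\frac14$. Suppose every player's regret, for any one of the three benchmarks, is at most $T^{o(1)}$ in every market. Then some market with gap $\Delta$ has*

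$$
\liminf_{T\to\infty}\frac{\max_i Reg_i(T)}{\log T}\ge\max\Big\{\frac{N-1}{4\Delta^2},\frac{K-1}{2\Delta}\Big\}.
$$

*(b) Fix a tie-breaking $\sigma$. If every player's regret against $\mathrm{GS}(\mu,\sigma)$ is at most $f/\Delta^c$ in all $2\times2$ markets, then $f=\Omega_c(T^{2/(c+3)})$.*

*(c) If every $Reg_i^{\min}(T)$ and the expected number of unstable rounds are at most $f/\Delta^c$ in all $3\times3$ markets, then $f=\Omega_c(T^{2/(c+2)})$.*

Part (a) is the argument of Sankararaman et al. (2021), included to confirm that it applies to Definition 4.1. The proofs are in Appendix C.

## 7 Conclusion

Indifference does not force players to settle for their worst stable rewards. Without knowing the gap, they can earn the rewards of player-proposing GS with random tie-breaking, with an order-optimal coefficient of $\log T$ and a polynomial additive term. We do not know whether the additive terms are optimal, or whether the shared seed can be removed.

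## A Proof of Theorem 4.1

SE-GS matches every player in every round, which proves the claim for zero gaps.

Fix a player $p_q$. Let $u=u_q^{\min}$ under the count rule and $u=u_q^{\rm lot}$ under the lottery rule. The *cost* of a round is $u$ minus $p_q$'s value for its assigned arm. Regret equals expected total cost. We let a block in progress at time $T$ finish, which changes the total by at most 3.

Draw all rewards in advance. Each pair has one infinite sequence for non-survey rounds and an independent sequence for each survey. Let $\hat\mu_{i,j}(n)$ be the mean of the first $n$ non-survey rewards. Define three failure events:

- $\mathcal F$: $|\hat\mu_{i,j}(n)-\mu_{i,j}|>\rho(n)$ for some pair and some $n\le T$.
- $\mathcal D_\ell$: $|\hat\mu_{i,j}(n)-\mu_{i,j}|>r_\ell(n)$ for some pair and some $n\ge1$.
- $\mathcal I_\ell$: some rounded mean of survey $\ell$ has error greater than $2^{-\ell}$.

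The event $\mathcal I_\ell$ requires an unrounded error greater than $2^{-\ell}/2$. Lemma D.2 and union bounds therefore give

$$
\mathbb P(\mathcal F)\le 2NK/T,\qquad \mathbb P(\mathcal D_\ell)\le8^{-\ell},\qquad \mathbb P(\mathcal I_\ell)\le8^{-\ell}/K.
$$

So $\mathcal F$ contributes $O(NK)$ to the regret. Outside $\mathcal I_\ell$, the matrix of phase $\ell$ satisfies $|v_{i,j}-\mu_{i,j}|\le2\varepsilon$.

Let $\ell^*$ be the first index with $42\cdot2^{-\ell^*}<\Delta$, so that $2^{\ell^*}\le84/\Delta$. Suppose $\ell\ge\ell^*$ and $\mathcal I_\ell$ does not occur. Then the phase passes Step 2 of Algorithm 1, and its classes are the true indifference classes. If neither $\mathcal F$ nor $\mathcal D_\ell$ occurs either, no alarm is raised. Hence

$$
\mathbb P(\neg\mathcal F,\ \text{phase }\ell+1\text{ starts})\le2\cdot8^{-\ell}\qquad(\ell\ge\ell^*).\tag{1}
$$

Given an integer $\nu\ge0$, call a pair *undersampled* in a block if its count at the start of the block is below $\nu$. Call $\nu$ *valid* for a phase if the following holds in each of its blocks: whenever $v_{i,j}=v_{i,j'}$ and $\mu_{i,j}\ne\mu_{i,j'}$, one of these two pairs is undersampled.

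Let $Z$ indicate that a block samples an undersampled pair. Counts are never reset, so over any collection of blocks using the same $\nu$,

$$
\sum Z\le NK\nu.\tag{2}
$$

Let $\nu_\ell$ be the least positive integer such that, for all $n\ge\nu_\ell$, we have $r_\ell(n)<\Delta/4$ and $\max_{i,j}|\hat\mu_{i,j}(n)-\mu_{i,j}|\le\Delta/4$. It is valid for every phase up to $\ell$. Indeed, two pairs violating validity would have empirical means at least $\Delta/2$ apart and would have raised the tie alarm.

A deviation above $\Delta/4$ at some $n\ge x$ has probability at most $128NK\Delta^{-2}e^{-x\Delta^2/32}$. Together with the formula for $r_\ell$, this gives

$$
\mathbb E\nu_\ell=O\big((\ell+L)/\Delta^2\big).\tag{3}
$$

Use $\nu=\nu_{\ell^*}$ for all phases $\ell\le\ell^*$, and $\nu=\nu_\ell\mathbb 1\{\mathcal I_\ell\}$ for later phases. These thresholds are valid and depend only on the reward sequences.

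Set $\kappa_\ell=4$ for the count rule and $\kappa_\ell=6NK2^\ell$ for the lottery rule. Condition on reward sequences outside $\mathcal F$ and on the history up to the start of phase $\ell$. Lemma A.4 below bounds the expected cost of that phase by

$$
O\Big(Ks_\ell+Nn_\ell+K2^\ell\log T+w_\ell\mathbb 1\{\mathcal I_\ell\}+\kappa_\ell\,\mathbb E\sum_{\text{blocks of phase }\ell}Z\Big).\tag{4}
$$

We now sum over phases and average over the rewards.

- The first three terms total $O(KL/\Delta^2+N\log T/\Delta^2+K\log T/\Delta)$ for $\ell\le\ell^*$. By (1), later phases add $O(KL+K\log T)$.
- The fourth term totals at most $\sum_\ell Nn_\ell8^{-\ell}=O(N\log T)$.
- By (2) and the independence of $\mathcal I_\ell$ and $\nu_\ell$, the last term totals at most
$$
NK\Big(\kappa_{\ell^*}\mathbb E\nu_{\ell^*}+\sum_{\ell>\ell^*}8^{-\ell}\kappa_\ell\,\mathbb E\nu_\ell\Big).
$$

By (3), the last expression is $O(NKL/\Delta^2)$ for the count rule and $O(N^2K^2L/\Delta^3)$ for the lottery rule. This proves the theorem. ∎

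It remains to establish (4). For one block, write

$$
P=P(v,\sigma),\quad P^*=P(\mu,\sigma),\quad m=\mathrm{GS}(v,\sigma),\quad m^*=\mathrm{GS}(\mu,\sigma),
$$

$$
\beta=\mu_{q,m^*_q},\qquad h=\max\{0,\beta-\mu_{q,m_q}\}.
$$

Call the block *sound* if

$$
\frac12\le\frac{\mu_{i,j}-\mu_{i,m_i}}{v_{i,j}-v_{i,m_i}}\le\frac32\qquad\text{whenever }v_{i,j}\ne v_{i,m_i}.
$$

A pair $(i,j)$ is *false* if $v_{i,j}=v_{i,m_i}$ but $\mu_{i,j}\ne\mu_{i,m_i}$. A false pair is a *threat* if $\mu_{i,j}>\mu_{i,m_i}$ and $a_j$ is either free in $m$ or prefers $p_i$ to its partner in $m$. Since $m$ is $P$-stable, $m_i$ precedes $j$ in $\sigma_i$ for every threat.

We use two observations.

**(O1)** Suppose a matching $m'$ uses the same arms as $m$ and $v_{i,m'_i}\ge v_{i,m_i}$ for all $i$. Then $m'$ arises from $m$ by moves along disjoint cycles, so every changed pair $(i,m'_i)$ is an internal arc. Making only the moves within a given union of components also yields a matching.

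**(O2)** In a sound block, suppose $v_{i,j'}=v_{i,m_i}$ and neither $(i,j)$ nor $(i,j')$ is false. Then $P$ and $P^*$ order $j,j'$ identically for $p_i$. If $v_{i,j}\ne v_{i,m_i}$, this follows from soundness. Otherwise both profiles use $\sigma_i$.

**Lemma A.1.** *Consider a sound block with $h>0$. Suppose there is a $P$-stable matching $m^\circ$ such that $v_{i,m^\circ_i}=v_{i,m_i}$ for all $i$ and, for each threat $(i,j)$, arm $a_j$ has a partner in $m^\circ$ that it prefers to $p_i$. Then some false arc has weight at least $h/2$.*

*Proof.* Suppose not. Since $h\le1$, no internal arc is false.

*Step 1: $m^\circ$ is $P^*$-stable.* By Lemma D.1(i) and (O1), $\mu_{i,m^\circ_i}=\mu_{i,m_i}$ for all $i$. Suppose $(i,j)$ blocks $m^\circ$ under $P^*$. By (O2) and $P$-stability, the pair is false, so $\mu_{i,j}>\mu_{i,m_i}$. Arm $a_j$ is no better off in $m$ than in $m^\circ$, by Lemma D.1(ii). Hence $(i,j)$ is a threat. But then $a_j$ prefers its partner in $m^\circ$ to $p_i$, a contradiction.

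*Step 2: the component of $p_q$ has a large gain.* By Step 1 and player-optimality, $m^*$ uses the same arms as $m$ and $\mu_{i,m_i^*}\ge\mu_{i,m_i}$ for all $i$. Soundness gives $v_{i,m_i^*}\ge v_{i,m_i}$. By (O1), every changed pair of $m^*$ is an internal arc, and so is not false. In particular, $(q,m_q^*)$ has positive gain. By soundness this gain is at least $2h/3$.

*Step 3: a contradiction to the stability of $m^*$.* Let $A$ be the set of players from which $p_q$ is reachable, including $p_q$. It is a union of components. Every arc with head in $A$ has its tail in $A$ and has weight at least $h/2$, so it is not false.

Let $m'$ equal $m^*$ on $A$ and $m$ elsewhere. This is a matching by (O1). Let $G\subseteq A$ be the set of players who prefer $m'$ to $m$ under $P$. It contains $p_q$. By Lemma D.1(iv), some pair $(i,j)$ blocks $m'$ under $P$, with $p_i\notin G$ and $j\in m'(G)\subseteq m(A)$.

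We have $v_{i,j}\ge v_{i,m'_i}\ge v_{i,m_i}$. Thus either $j=m_i$ or $(i,j)$ is an arc with head in $A$. In both cases $p_i\in A$ and $(i,j)$ is not false. Since $p_i\notin G$, we also have $v_{i,m'_i}=v_{i,m_i}$, and $(i,m'_i)=(i,m_i^*)$ is not false.

By (O2), $p_i$ prefers $j$ to $m_i^*$ under $P^*$. Arm $a_j$ has the same partner in $m'$ and $m^*$. So $(i,j)$ blocks $m^*$ under $P^*$, a contradiction. ∎

**Lemma A.2.** *Let $e=(i,j)$ be a threat. Obtain $\sigma^e$ by moving $j$ immediately before $m_i$ in $\sigma_i$, and let $m^e=\mathrm{GS}(v,\sigma^e)$. At least one of the following holds:*

1. *$m_i^e=j$.*
2. *$m_i^e=m_i$, and $e$ is an arc of positive weight in the exchange graph of $m^e$.*
3. *$m^e$ is $P$-stable, every player has the same $v$-value in $m^e$ as in $m$, and $a_j$ has a partner in $m^e$ that it prefers to $p_i$.*

*Proof.* Let $P^e=P(v,\sigma^e)$. Apply Lemma D.1(iii) in both directions. Player $p_i$ weakly prefers $m_i$ to $m_i^e$ under $P$, and weakly prefers $m_i^e$ to $m_i$ under $P^e$. Hence $m_i^e\in\{j,m_i\}$.

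Assume $m_i^e=m_i$. By $P^e$-stability, $a_j$ has a partner $p_k$ in $m^e$ that it prefers to $p_i$. So $e$ is an arc into $p_k$ in the exchange graph of $m^e$.

Passing from $P^e$ to $P$ only shrinks the set of arms that $p_i$ prefers to $m_i$, so $m^e$ is $P$-stable. It follows that $m$ uses the same arms as $m^e$, and that every player weakly prefers $m$ under both $P$ and $P^e$. By (O1), applied to $m^e$, the changed pairs of $m$ are internal arcs in the graph of $m^e$.

Let $R$ be the set of players reachable from $p_k$ in this graph, including $p_k$. Let $m'$ equal $m^e$ on $R$ and $m$ elsewhere. This is a matching, and every player weakly prefers it to $m^e$ under $P^e$.

We claim that $m'$ is $P^e$-stable. Suppose $p_x$ prefers $a_y$ to $m'_x$ under $P^e$. Then it also prefers $a_y$ to $m^e_x$. Hence $a_y$ has a partner in $m^e$ that it prefers to $p_x$, and $(x,y)$ is an arc.

- If that partner is in $R$, then $a_y$ keeps it in $m'$, and the pair does not block.
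- Otherwise $p_x\notin R$ and $y\ne j$. Both $p_x$ and $a_y$ have their $m$-partners in $m'$, and $P$ and $P^e$ agree on the comparison of $y$ with $m_x$. The pair does not block because $m$ is $P$-stable.

Player-optimality of $m^e$ now gives $m'=m^e$. Thus $m$ and $m^e$ agree outside $R$. If alternative 3 fails, some player has a strictly larger $v$-value in $m$ than in $m^e$. That player lies in $R$, and its component has positive gain. Therefore $e$ has positive weight. ∎

**Lemma A.3.** *Condition on the reward sequences and the history before a block of phase $\ell$, and let $\nu$ be valid. Let $Y$ be $p_q$'s total loss relative to $\mu_{q,m_q}$ in the bonus and probe rounds, with gains counted negatively. Then*

$$
\mathbb E[h\,\mathbb 1\{\text{sound}\}]\le\kappa_\ell\,\mathbb EZ,\qquad \mathbb E[Y\,\mathbb 1\{\text{sound}\}]\le2\,\mathbb EZ.
$$

*Proof.* If $m$ contains an undersampled pair, then $Z=1$. If an arc of weight $\omega$ is undersampled, then $Z=1$ whenever $U\le\omega$, which has probability $\omega/2$. Also, for every false pair $(i,j)$, either $(i,j)$ or $(i,m_i)$ is undersampled.

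*First inequality, count rule.* Suppose the block is sound and $h>0$. If there is a threat $(i,j)$, then $T_{i,m_i}\le T_{i,j}$. So $(i,m_i)$ is undersampled and $Z=1$. If there is no threat, Lemma A.1 applies with $m^\circ=m$ and gives $\mathbb EZ\ge h/4$.

*First inequality, lottery rule.* Let $\mathcal E$ be the set of tie-breakings whose base matching contains an undersampled pair or has an undersampled arc of positive weight. Positive weights are at least $\varepsilon$, so $\mathbb EZ\ge(\varepsilon/2)\mathbb P(\sigma\in\mathcal E)$.

Take $\sigma$ for which the block is sound and $h>0$. Suppose first that every threat satisfies alternative 3 of Lemma A.2. Give each player its worst arm, under $P$, among $m$ and all the $m^e$. By Lemma D.1(ii), the result satisfies the conditions on $m^\circ$ in Lemma A.1. Hence $\sigma\in\mathcal E$.

Otherwise some threat $e=(i,j)$ satisfies alternative 1 or 2. If $(i,m_i)$ is undersampled, then $\sigma\in\mathcal E$. If not, then $e$ is undersampled and $\sigma^e\in\mathcal E$.

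A given tie-breaking arises as such a $\sigma^e$ from at most $2NK$ tie-breakings $\sigma$. Indeed, the player $i$ and the alternative determine $j$, which is either $m_i^e$ or its immediate predecessor in $\sigma_i^e$. The original position of $j$ then determines $\sigma$. Since $\sigma$ is uniform and $h\le1$,

$$
\mathbb E[h\,\mathbb 1\{\text{sound}\}]\le(1+2NK)\,\mathbb P(\sigma\in\mathcal E)\le\frac{6NK}{\varepsilon}\,\mathbb EZ.
$$

*Second inequality.* Fix $\sigma$ for which the block is sound. Moving along an arc causes a loss only if the arc is false. If $p_q$ moves along a false arc $(q,j)$, the block samples both $(q,j)$ and $(q,m_q)$, so $Z=1$. Such losses total at most $2Z$.

The only other possible loss is displacement as the sponsor of a component $C$. This requires $U\le g_C$, so its expected cost is at most $g_C/2$. By soundness, that sponsor gains at least $g_C/2$ in the bonus round, which offsets the cost. ∎

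**Lemma A.4.** *Condition on reward sequences outside $\mathcal F$ and on the history up to the start of phase $\ell$. For a valid $\nu$, the expected cost of the phase is bounded by (4).*

*Proof.* Write $w=w_\ell$. The survey costs at most $Ks_\ell$. Each forced round increases a count that is below $n_\ell$. So the phase has at most $w$ forced rounds, and at most $Nn_\ell$ of them target any one arm.

Split the cost of a block into $4(u-\beta)$ and the total loss relative to $\beta$. The first part is non-positive under the count rule and has conditional mean zero under the lottery rule. The second part is at most 4 in an unsound block. In a sound block it is at most $4h+Y$ plus the audit loss relative to $m$. By Lemma A.3, the expected cost of all blocks is at most

$$
(4\kappa_\ell+2)\,\mathbb E\sum Z+4\,\mathbb E[\#\text{unsound blocks}]+\mathbb E[\text{audit losses in sound blocks}].\tag{5}
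$$

*Case 1: $\mathcal I_\ell$ occurs.* Call a block *checked* if no pair is due and every pair of $m$ has count at least $n_\ell$. After the first $w$ blocks, each unchecked block increases a count below $n_\ell$, either itself or through its forced rounds, unless the horizon ends first. There are therefore at most $2w+1$ unchecked blocks.

In a checked block, let $g=|v_{i,j}-v_{i,m_i}|>0$. Both $T_{i,j}$ and $T_{i,m_i}$ are at least $Q(g)$. There is no value alarm and $\mathcal F$ does not occur. So each of the two conjectured values has error at most

$$
2\varepsilon+2\rho(Q(g))\le g/20+g/10.
$$

The block is therefore sound, and its audit round plays $m$. The last two terms of (5) and the forced rounds together cost $O(w)$.

*Case 2: $\mathcal I_\ell$ does not occur.* All errors of $v$ are at most $2\varepsilon$ and all its non-zero gaps exceed $40\varepsilon$. Hence every block is sound.

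An audit affects $p_q$ only if it moves $p_q$. Suppose it moves $p_q$ to $a_j$, with conjectured gap $g$ and starting count $n$. The loss is at most $3g/2$, and

$$
n+1\le Q(g)\le\min\{n_\ell,\ 3200\log T/g^2\}.
$$

Each value of $n$ occurs at most once per arm. The audit losses thus total

$$
O\Big(K\sum_{k=1}^{n_\ell}\sqrt{\log T/k}\Big)=O(K2^\ell\log T).
$$

The cost of the forced rounds has three parts.

*(i) The drawn base matchings.* Let $\beta_b,h_b$ refer to block $b$ of the phase. Each draw is uniform over the first $w$ base matchings, and there are at most $w$ draws. Given those blocks, the expected total cost of the drawn matchings is at most

$$
\Big(\sum_{b\le w}(u-\beta_b)\Big)_++\sum_{b\le w}h_b.
$$

Under the count rule the first term is zero. Under the lottery rule, extend the sequence of tie-breakings by independent draws if the phase ends early. The $\beta_b\in[0,1]$ are then independent with mean $u$, so the first term has expectation at most $\sqrt w=O(K2^\ell\log T)$. By Lemma A.3, the second term contributes at most $\kappa_\ell\mathbb E\sum Z$.

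*(ii) Swaps made for other players.* Let $x_j$ be the fraction of the first $w$ base matchings in which $p_q$ holds $a_j$. A forced round targeting $a_j$ for another player affects $p_q$ with conditional probability $x_j$. The expected total loss is at most $\sum_jx_jNn_\ell=Nn_\ell$.

*(iii) Swaps made for $p_q$.* Number the classes of $p_q$ from best to worst. Let $d$ be the first index for which classes $1,\dots,d$ contain at least $N$ arms. The class $c$ of $m_q$ satisfies $c\le d$, because every arm in a better class is held by another player.

Step 6 chooses $p_q$ at most once for each $c$, since afterwards none of its pairs is due when $m_q$ lies in that class. Whenever $p_q$ is chosen, all its due arms are held by other players, so there are fewer than $N$ of them.

The classes before $d$ contain fewer than $N$ arms and account for at most $Nn_\ell$ forced rounds in total. Any other due arm has gap $g>40\varepsilon\max\{1,d-c\}$, and hence quota at most $2n_\ell/\max\{1,d-c\}^2$. The number of forced rounds for $p_q$ is therefore at most

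$$
Nn_\ell+\sum_{c\le d}\frac{2Nn_\ell}{\max\{1,d-c\}^2}\le7Nn_\ell.
$$

Each such swap loses at most 1. Adding these bounds to (5) gives (4). ∎

## B Proof of Theorem 5.1

The counts $T_{i,j}$ follow from the observed matchings, and all random choices come from the shared seed. The only private inputs to SE-GS are the rounded survey means and the alarms, and both are communicated. By induction, all players compute the same matching in every simulated round. No conflicts occur, so an unmatched player in the first round of a block signals an alarm unambiguously.

Indexing takes $NK$ rounds. Each rounded mean in phase $\ell$ has $\ell+1$ bits, and players transmit in parallel. Communication in that phase takes at most $K(\ell+1)+1=O(Ks_\ell)$ rounds, whose rewards are discarded. Thus (4) is unchanged up to a constant, and the proof of Theorem 4.1 applies. ∎

## C Proof of Theorem 6.1

**(a)** All arms rank $p_1\succ\dots\succ p_N$. Set $\mu_{i,i}=\frac12+\Delta$ for $i<N$, set $\mu_{N,N}=1$, and let all other values be $\frac12$. The unique stable matching gives each $p_i$ its favorite arm $a_i$.

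Fix $i<N$ and $j>i$, and let $S_{i,j}$ count the matches of this pair. Consider the alternative market with $\mu_{i,j}=\frac12+2\Delta$. There, $p_i$ receives its new favorite $a_j$ in every stable matching. Lemma D.3, applied to the event $S_{i,j}\ge T/2$, shows that $p_i$'s regrets in the two markets sum to at least

$$
\frac{\Delta T}{4}\exp(-2\Delta^2\,\mathbb ES_{i,j}).
$$

Hence $\mathbb ES_{i,j}\ge(1-o(1))\log T/(2\Delta^2)$ in the original market. The claim follows from $Reg_N\ge\frac12\sum_{i<N}\mathbb ES_{i,N}$ and $Reg_1\ge\Delta\sum_{j>1}\mathbb ES_{1,j}$.

**(b)** Label the arms so that $\sigma_1$ puts $a_2$ first, and let both arms prefer $p_1$. In market $M_\eta$, the players have values $(\frac12+\eta,\frac12)$ and $(1,\frac12)$. Let $S$ count the matches of $p_1$ with $a_1$.

Put $R=2^cf$. We may assume $R\le T/8$, since otherwise the claim holds. In $M_0$, the gap is $\frac12$ and $p_2$'s benchmark is 1. So $\mathbb E_0S\le2R\le T/4$.

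Take $\eta=1/(2\sqrt R)$. By Lemma D.3, the laws of the histories in $M_0$ and $M_\eta$ have total variation distance at most $1/\sqrt8<5/12$. Thus $\mathbb E_\eta S\le2T/3$. In $M_\eta$, the gap is $\eta$ and $p_1$'s regret is at least $\eta T/3$. Therefore $T\le3f\eta^{-c-1}=O_c(f^{(c+3)/2})$.

**(c)** We add a near-tie to the standard three-player interrupter example (see Kesten, 2010). In market $M_\eta$, with $|\eta|\le\frac18$, the players have values

$$
(1,\tfrac12,\tfrac14),\qquad(\tfrac12,1,\tfrac14),\qquad(\tfrac12+\eta,\tfrac14,\tfrac12).
$$

Arm $a_1$ ranks $p_2\succ p_3\succ p_1$, and the other arms rank $p_1\succ p_2\succ p_3$. Since $a_2$ ranks $p_1$ first and $a_1$ ranks $p_2$ first, these two players occupy $a_1$ and $a_2$ in every stable matching.

For $\eta>0$, the only stable matching is $\bar m=(2,1,3)$. For $\eta<0$, the player-optimal matching is $(1,2,3)$, and each play of $\bar m$ costs $p_1$ one half.

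Put $R=4^cf$. In $M_0$, every round matching $p_3$ with $a_1$ is unstable, so the expected number of such rounds is at most $R$. Take $\eta=1/(8\sqrt R)$. By Lemma D.3, the laws under $M_\eta$ and $M_{-\eta}$ are each within total variation distance $1/16$ of the law under $M_0$.

Let $S$ count the plays of $\bar m$. Both perturbed markets have gap $\eta$, so

$$
\frac{7T}{8}\le\mathbb E_\eta[T-S]+\mathbb E_{-\eta}S\le3f\eta^{-c}=O_c(f^{(c+2)/2}).
$$

This proves the claim. ∎

## D Technical Lemmas

**Lemma D.1** (see Roth & Sotomayor, 1990, Chapters 2–4). *Consider a one-to-one market with strict preferences in which all pairs are acceptable. Let $m$ be its player-optimal stable matching.*

*(i) All stable matchings match the same players and arms.*

*(ii) Every arm weakly prefers every stable matching to $m$. Giving each player its worst arm among a non-empty family of stable matchings yields a stable matching, in which each arm has its best partner from that family.*

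*(iii) (Dubins & Freedman, 1981.) No player obtains a better arm in the player-optimal stable matching by misreporting its ranking.*

*(iv) (Blocking Lemma; Gale & Sotomayor, 1985.) Let $m'$ be any matching, and let $G$ be the set of players who strictly prefer $m'$ to $m$. If $G$ is non-empty, then $m'$ is blocked by a player outside $G$ and an arm in $m'(G)$.*

**Lemma D.2** (Lattimore & Szepesvári, 2020, Corollary 5.5). *The mean of $n$ independent 1-subgaussian samples deviates from its expectation by more than $x$ with probability at most $2e^{-nx^2/2}$.*

**Lemma D.3** (Lattimore & Szepesvári, 2020, Chapters 14–15). *Suppose two markets with unit-variance Gaussian rewards differ only in the mean of one pair, by $\eta$. Let $\mathbb P,\mathbb P'$ be the laws of an algorithm's history in these markets, and let $S$ count the samples of that pair. Then $D=\mathrm{KL}(\mathbb P\|\mathbb P')=\eta^2\,\mathbb ES/2$. The total variation distance is at most $\sqrt{D/2}$, and $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12e^{-D}$ for every event $B$.*
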